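# The Complexity of Kernel Matrix-Vector Multiplication With and Without Sparsity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ be the Gaussian kernel matrix of $n$ queries and $n$ keys in $\mathbb R^d$. Indyk, Kapralov, Sheth and Wagner compute a vector $y$ with $\|Kx-y\|_2\le\epsilon\|x\|_2$ in time $\tilde O(dn^{1.89}/\epsilon^2)$, provided that the entries of $K$ sum to $O(n)$. We ask how far this exponent can fall, and whether the assumption is needed.

We first consider online algorithms, which preprocess the keys and $x$ in polynomial time and then answer the queries one by one. If the entries sum to $S$, we achieve total query time $\min\{n^2,(nS/\epsilon)^{2/3}\}$, up to a factor $dn^{\delta}$ for any $\delta>0$. We prove a matching lower bound. It is unconditional for algorithms that, like ours, read few memory blocks per query. It holds for all online algorithms if nearest neighbor search on weakly correlated random data is hard. Thus the online exponent is $4/3$ with the sparsity assumption and $2$ without it.

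For unrestricted algorithms we prove superlinear lower bounds at constant error from the hyperclique hypothesis: $n^{4/3-o(1)}$ in general, and $dn^{1.098}$ under the sparsity assumption.

## 1 Introduction

Multiplying a Gaussian kernel matrix by a vector is a basic step in kernel methods and in attention. The input consists of keys $k_1,\dots,k_n\in\mathbb R^d$, queries $q_1,\dots,q_n\in\mathbb R^d$ and a vector $x\in\mathbb R^n$. After rescaling the bandwidth, the matrix is $K_{ij}=e^{-\|q_i-k_j\|_2^2/2}$. The goal is to output, with probability $0.99$, a vector $y$ such that
$$\|Kx-y\|_2\le\epsilon\|x\|_2.\tag{1}$$

Indyk et al. (2025) introduced this problem together with a modelling assumption, which they tested on language models:

> **(A)** The $n$ largest entries of $K$ carry a constant fraction of $\|K\|_1$, the sum of all its entries.

Assumption (A) implies $\|K\|_1=O(n)$, and from this they obtain running time $\tilde O(dn^{1.89}/\epsilon^2)$. A matrix with $O(n)$ nonzero entries can be applied in linear time, so one may hope that (A) permits almost-linear time too. One may also ask how much the assumption contributes.

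### 1.1 Our Results

Call an algorithm *online* if it preprocesses the keys and $x$ in time $\mathrm{poly}(n,d)$, and then outputs each $y_i$ before seeing $q_{i+1}$. This models decoding against a stored key-value cache. The algorithm of Indyk et al. is online in this sense.

Given a promise $\|K\|_1\le S$, where $S\ge n$, and an error $\epsilon\in(0,1]$, define
$$Q=\min\Big\{n,\ \Big(\frac{S}{\epsilon\sqrt n}\Big)^{2/3}\Big\},\qquad\text{so that}\qquad nQ=\min\{n^2,(nS/\epsilon)^{2/3}\}.$$
Our first two theorems show that $Q$ is the cost of an average query.

**Theorem 1.1.** For every constant $\delta>0$ there is an online algorithm that satisfies (1) with total query time $\tilde O(d\,n^{1+\delta}Q)$. Each query reads $O(1)$ contiguous blocks of memory.

**Theorem 1.2.** Let $S=n^\alpha$ and $\epsilon=n^{-\tau}$ for constants $\alpha\in[1,2]$ and $\tau\ge0$. Let $\delta>0$, and consider online algorithms that satisfy (1) with total query time $\mathrm{poly}(d)\,nQ^{1-\delta}$.

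1. No such algorithm reads only $n^{o(1)}$ contiguous blocks per query.
2. Under the online light bulb hypothesis (Hypothesis 2.4), no such algorithm exists.

For $S=n$, both parts hold for inputs satisfying (A).

At constant error the optimal total query time is therefore $n^{4/3}$ under (A). It is truly subquadratic exactly when $S\le n^{2-\Omega(1)}$. So, for online algorithms, (A) can be weakened to any polynomial sparsity but cannot be dropped.

The next theorem applies to all algorithms, including those that batch the queries and use fast matrix multiplication.

**Theorem 1.3.** Assume the 3-uniform hyperclique hypothesis (Hypothesis 2.5), and let $\epsilon=1$.

1. No algorithm satisfies (1) on all inputs in time $\mathrm{poly}(d)\,n^{4/3-\delta}$, for any $\delta>0$. This holds even for symmetric $K$, non-negative $x$, and points in a ball of constant radius.
2. No algorithm satisfies (1) on all inputs obeying (A) in time $\mathrm{poly}(d)\,n^{1+o(1)}$, or in time $O(dn^{1.098})$.

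The preprocessing in Theorem 1.1 is a large polynomial whose degree depends on $\delta$. The theorem therefore does not improve the end-to-end time for a single product. We also do not determine the optimal offline exponent.

### 1.2 Related Work

For non-negative $x$, error $\epsilon\|Kx\|_2$ can be achieved in time $n^{1.173+o(1)}\mathrm{poly}(d,1/\epsilon)$ (Backurs et al., 2021; Shah et al., 2025), using the density estimator of Charikar et al. (2020). Theorem 1.3(1) shows that guarantee (1) is polynomially harder.

Known lower bounds for kernel sums need very small additive error (Backurs et al., 2017; Alman et al., 2020; Alman and Guan, 2024). Haverbeck et al. (2026) prove hardness of softmax attention at constant error, even after polynomial preprocessing. Their bound exploits row normalization, which magnifies tiny kernel values and is absent from (1). Shah et al. (2025) point out the lack of bounds for signed vectors, and prove hardness for a modified kernel under relative error. We know of no earlier superlinear lower bound for (1) at constant $\epsilon$.

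Our algorithm uses discrepancy-based coresets (Phillips and Tai, 2020). These have been applied to smooth kernels by Charikar et al. (2024), and to streaming attention by Han et al. (2025) and Chen et al. (2026). We store one coreset for each value of a short sketch of the query, in the manner of Kushilevitz et al. (2000). The sketch is the hyperplane hash of Charikar (2002), decoded as in Zandieh et al. (2024). Handling the large entries of $x$ separately is taken from Indyk et al. (2025).

Our lower bounds borrow four ideas:

- amplifying correlations with a polynomial (Valiant, 2015);
- combining kernel sums at several scales (Alman et al., 2020; Alman and Guan, 2024);
- encoding lopsided set disjointness geometrically (Andoni et al., 2006);
- random self-reduction of hyperclique counting (Boix-Adserà et al., 2019).

### 1.3 Overview of our Techniques

**The exponent.** Consider a row with sum $D$. After its $s$ terms with the largest $|x_j|$ are computed exactly, the other entries of $x$ are at most $\|x\|_2/\sqrt s$. We approximate the remaining terms with about $s$ reweighted keys at the rate $1/s$, rather than the sampling rate $1/\sqrt s$. The error is about $D\|x\|_2/s^{3/2}$. Setting it to $\epsilon\|x\|_2/\sqrt n$ gives $Q$.

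**Coresets relative to the row sum.** The error of a coreset scales with the norms of the feature vectors, which can far exceed the typical entry of a sparse row. An $O(\log n)$-bit sketch of the query predicts every entry within a factor $n^{\eta}$. The correction factor is then close to a polynomial of degree $\beta\ln n$, for a small constant $\beta$. Such a polynomial has short feature vectors.

**Hiding a sharp kernel in a flat one.** A block with $m$ keys and entries at most $1/m$ is compatible with (A). A finite difference over a few bandwidths turns it into the kernel $(e^{\langle v,u\rangle}-1)^p$, which singles out a key that is only weakly correlated with the query. Guarantee (1) preserves this signal up to $m\approx n^{1/3}$.

**From most rows to all rows.** A similar difference yields products of table lookups, whose sums count hypercliques. An $\ell_2$ guarantee determines only most of the counts. Randomizing the tables and shifting the rows lets us recover the parity of every count.

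## 2 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$, let $\tilde O$ hide polylogarithmic factors, and take $n$ sufficiently large. Running times count arithmetic operations and words read. In Theorem 1.2(1), all state kept between queries lies in a memory of polynomially many words of $n^{o(1)}$ bits. All tolerances below are inverse polynomial, so the numbers in our reductions can be rounded to $O(\log n)$ bits.

The failure probability in (1) can be reduced to $1/n$ by doubling $\epsilon$. Run $t=O(\log n)$ copies and take coordinatewise medians, which keeps an online algorithm online. With probability $1-1/n$, at least $3t/4$ copies satisfy (1). In each coordinate, at least $t/4$ of those copies err by at least as much as the median. Summing squares bounds the error of the median by $2\epsilon\|x\|_2$. Our reductions always use this boosted version.

We need three known results.

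**Theorem 2.1 (Bansal et al., 2018).** Given vectors $v_j$ of norm at most $1$ and numbers $p_j\in[0,1]$, a polynomial-time randomized algorithm outputs $I_j\in\{0,1\}$ such that $Y=\sum_j(I_j-p_j)v_j$ satisfies $\mathbb E e^{\langle\theta,Y\rangle}\le e^{O(\|\theta\|_2^2)}$ for every $\theta$.

**Theorem 2.2 (Har-Peled et al., 2012).** Given $n$ points and $R>0$, one can build in polynomial time a data structure with the following guarantee. If a fixed query has a point within distance $R$, then with probability $1-n^{-3}$ it returns a point within distance $2R$. A query consists of one random projection and one dictionary lookup, and takes time $\tilde O(d)$.

**Theorem 2.3 (Pătraşcu, 2011).** Alice holds $A\subseteq[NM]$ with $|A|=N$, and Bob holds $B\subseteq[NM]$. Fix $\gamma>0$. In any randomized protocol that decides whether $A\cap B=\emptyset$ with sufficiently small constant error, Alice sends at least $\gamma N\log_2M$ bits or Bob sends at least $NM^{1-O(\gamma)}$ bits.

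In the *online light bulb problem*, the data are $m$ independent uniform sign vectors $u_1,\dots,u_m$ of dimension $\lceil\ln^3m\rceil$, scaled to unit length. The query is a uniformly chosen $u_{j^*}$ with each sign flipped independently with probability $(1-\rho)/2$. The task is to find $j^*$ with probability $2/3$.

**Hypothesis 2.4 (online light bulb).** For all constants $a,\delta>0$ there is a constant $\rho>0$ such that this problem has no data structure with preprocessing time $m^a$ and query time $m^{1-\delta}$.

This is the usual random hard instance for nearest neighbor search. Andoni et al. (2017) prove the corresponding lower bound for list-of-points data structures, which include locality sensitive hashing and filtering. For general data structures it is a conjecture. The batched problem is easier (Valiant, 2015), so the restriction to online queries matters.

**Hypothesis 2.5 (hyperclique; Lincoln et al., 2018).** Fix $h\ge4$ and $\delta>0$. Given an $h$-partite 3-uniform hypergraph with $N$ vertices per part, no randomized algorithm decides in time $O(N^{h-\delta})$ whether there are $h$ vertices, one per part, all of whose triples are edges.

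## 3 Algorithm

This section proves Theorem 1.1. We may assume $\delta<1/2$.

### 3.1 A table of coresets

The main building block approximates an exponential sum relative to its total weight. Its proof is in Appendix A.

**Lemma 3.1.** Fix constants $C\ge1$ and $\delta\in(0,1)$. We are given $s\in[n]$ and at most $n$ triples $(k_j,b_j,x_j)\in\mathbb R^d\times\mathbb R\times\mathbb R$ with $\|k_j\|_2\le C\ln n$. In polynomial time one can build a random table with the following property. For each fixed unit vector $q$, with probability $1-n^{-3}$, it estimates $\sum_jx_je^{\langle q,k_j\rangle+b_j}$ within
$$\frac{n^\delta}{s}\,\|x\|_\infty\sum_je^{\langle q,k_j\rangle+b_j}.$$
A query takes time $\tilde O(ds)$ and reads $O(1)$ contiguous blocks.

### 3.2 Restricting to nearby keys

Let $R=\sqrt{8\ln n}$. For each key $k_a$, let $N_a=\{j:\|k_j-k_a\|_2\le3R\}$. Suppose $\|q-k_a\|_2\le2R$. Let $q'$ be $(q-k_a)/(2R)$, extended by one coordinate to unit length. For $j\in N_a$ put
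$$k_j'=(2R(k_j-k_a),\,0),\qquad b_j=-\|k_j-k_a\|_2^2/2.$$
Then $\|k'_j\|_2\le48\ln n$ and
$$e^{-\|q-k_j\|_2^2/2}=e^{-\|q-k_a\|_2^2/2}\cdot e^{\langle q',k'_j\rangle+b_j}.$$
The first factor does not depend on $j$. Hence Lemma 3.1, with $C=48$, applies to Gaussian sums over any subset of $N_a$.

### 3.3 The complete algorithm

Let $H_s$ contain the indices of the $s$ largest values of $|x_j|$.

> **Algorithm 1: OnlineKMV**
>
> *Preprocessing.*
> 1. Sort the pairs $(k_j,x_j)$ by $|x_j|$, and build the structure of Theorem 2.2 with radius $R$.
> 2. For each $a$, build a table $\mathcal T_a$ on $N_a$ with all values $1$ and size parameter $\lceil2n^\delta\rceil$.
> 3. For each $a$ and $s<n$, build a table $\mathcal T_{a,s}$ on $N_a\setminus H_s$ with values $x_j$ and size parameter $s$.
>
> *Query $q_i$.*
>
> 4. Search for a key $k_a$ within distance $2R$. If none is found, output $0$.
> 5. Let $\tilde D$ be the answer of $\mathcal T_a$, and set $s=\lceil(4n^{\delta}\tilde D\sqrt n/\epsilon)^{2/3}\rceil$.
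> 6. If $s\ge n$, compute $(Kx)_i$ exactly. Otherwise output $\sum_{j\in H_s}K_{ij}x_j$ plus the answer of $\mathcal T_{a,s}$.

*Proof of Theorem 1.1.* If $\epsilon<1/n$ then $Q=n$, and exact evaluation suffices. Assume $\epsilon\ge1/n$. With probability $1-O(n^{-2})$, all searches and lookups for all $n$ queries succeed. Condition on this event.

A key farther than $R$ from $q_i$ has $K_{ij}\le n^{-4}$. Any set of such keys contributes at most $n^{-7/2}\|x\|_2\le\epsilon\|x\|_2/(2\sqrt n)$. This covers the case where step 4 finds nothing. Otherwise it covers all keys outside $N_a$.

Let $D=\sum_{j\in N_a}K_{ij}$. Lemma 3.1 gives $D/2\le\tilde D\le3D/2$. Since $|x_j|\le\|x\|_2/\sqrt s$ outside $H_s$, the error of $\mathcal T_{a,s}$ is at most
$$\frac{n^\delta D\|x\|_2}{s^{3/2}}\le\frac{\epsilon\|x\|_2}{2\sqrt n}.$$
Every coordinate thus has error at most $\epsilon\|x\|_2/\sqrt n$, which proves (1).

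Let $D_i$ be the sum of row $i$. Query $i$ reads $O(1)$ blocks and takes time $\tilde O\big(dn^\delta(1+(D_i\sqrt n/\epsilon)^{2/3})\big)$, and never more than $\tilde O(dn)$. By concavity, $\sum_iD_i^{2/3}\le n(S/n)^{2/3}$. The total is $\tilde O(dn^{1+\delta}Q)$. ∎

## 4 Lower Bounds

We use two simple devices.

**Scaling.** Append the coordinate $\sqrt{2\ln(1/\kappa)}$ to every query and $0$ to every key. This multiplies $K$ by any chosen $\kappa\in(0,1]$.

**Padding.** Suppose $n/2$ queries and at most $n/2$ keys have kernel values summing to at most $S/4$. Add $n/2$ coincident query-key pairs, and enough further keys to reach $n$. Place the new sites far from each other and from the original points, set $x_j=0$ on the new keys, and put the new queries last.

Padding changes neither $\|x\|_2$ nor the original coordinates of $Kx$. It gives $\|K\|_1\le S/4+n/2+1\le S$. When $S=n$, the new unit entries carry at least half of the sum, so (A) holds.

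### 4.1 Online algorithms

For unit vectors $u_1,\dots,u_m\in\mathbb R^{d-1}$, a vector $x\in\{0,1\}^m$ and an integer $p\ge1$, define
$$G(v)=\sum_{j=1}^m x_j\big(e^{\langle v,u_j\rangle}-1\big)^p .$$
The following lemma, proved in Appendix A, turns an online algorithm into a data structure for $G$.

**Lemma 4.1.** Suppose an online algorithm satisfies (1) with total query time $nT$. Let $m\le Q/2$ and $p=o(\log n)$, and let $\mathcal D$ be any distribution on unit vectors. From the $u_j$, $x$ and $n$ samples of $\mathcal D$, one can build in polynomial time a data structure with the following guarantee. For a fresh $v\sim\mathcal D$, with probability $1-O(1/\log^2n)$, it returns
$$G(v)\pm n^{o(1)}\sqrt{m/Q}$$
in time $n^{o(1)}(T+d)$. It does so by running one query step in each of $O(p\log n)$ copies of the algorithm.

*Proof of Theorem 1.2.* We may assume $\delta<1$. Relate $n$ and $m$ by $Q=\Theta(m^{1+\delta})$. They are polynomially related, since $Q$ is a fixed power of $n$ between $n^{1/3}$ and $n$. Lemma 4.1 then evaluates $G$ with error $m^{-\delta/2+o(1)}$ in time $\mathrm{poly}(d)\,m^{1-\delta^2+o(1)}$.

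*Part 1.* Let $d=\lceil m^{\zeta}\rceil$, where the constant $\zeta>0$ is small enough that an evaluation reads at most $m^{1-\delta^2/2}$ bits. Let $p>4/\zeta$ be an even constant. The addresses and lengths of the blocks read fit in $N=m^{o(1)}$ bits. Take $m=NM$ to be a multiple of $N$.

Fix unit vectors $u_1,\dots,u_m$ whose pairwise inner products have absolute value $O(\sqrt{\log m/d})$. Random sign vectors have this property.

Given sets $A$ and $B$ as in Theorem 2.3, let $x$ be the indicator of $B$. Let $v$ be $\frac1N\sum_{i\in A}u_i$, extended to unit length in a spare coordinate. Then $\langle v,u_j\rangle\ge1/(2N)$ for $j\in A$, while $|\langle v,u_j\rangle|=O(\sqrt{\log m/d})$ for $j\notin A$. All terms of $G$ are non-negative, so
$$G(v)\ge(2N)^{-p}=m^{-o(1)}\ \text{ if }A\cap B\ne\emptyset,\qquad G(v)\le m^{-1+o(1)}\ \text{ otherwise.}$$
The estimate from Lemma 4.1 distinguishes these cases.

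Fix any distribution on $(A,B)$. Bob builds the data structure, taking $\mathcal D$ to be the conditional distribution of $v$ given $B$. Alice simulates the evaluation by requesting blocks from him. The protocol errs with probability $o(1)$ under this distribution.

By the minimax theorem, there is a randomized protocol with error $o(1)$ on every input, in which Alice sends $N$ bits and Bob sends $m^{1-\delta^2/2}$ bits. Since $M=m^{1-o(1)}$, this contradicts Theorem 2.3 for small $\gamma$.

*Part 2.* Take a light bulb instance with any constant $\rho>0$, and let $\mathcal D$ be its query distribution given the data. By Hoeffding's inequality, with probability $1-o(1)$,
$$\langle v,u_{j^*}\rangle\ge\rho/2,\qquad |\langle v,u_j\rangle|\le3/\ln m\quad\text{for all }j\ne j^*.$$

Set $p=\lceil2\ln m/\ln\ln m\rceil$. The terms with $j\ne j^*$ contribute at most $m(6/\ln m)^p=m^{-1+o(1)}$ in absolute value. The term of $j^*$ is zero if $x_{j^*}=0$, and at least $(\rho/2)^p=m^{-o(1)}$ if $x_{j^*}=1$. The estimate therefore reveals $x_{j^*}$.

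Use $\lceil\log_2m\rceil$ data structures, where in the $t$-th one $x_j$ is the $t$-th bit of $j-1$. Together they find $j^*$ with probability $1-o(1)$ in time $m^{1-\delta^2+o(1)}$. Neither this exponent nor the preprocessing exponent depends on $\rho$, which contradicts Hypothesis 2.4. ∎

### 4.2 Unrestricted algorithms

Let $U=\mathbb Z_N^a$, $V=\mathbb Z_N^b$ and $m=|V|\le|U|$. A *factor* is a function $F:U\times V\to\{0,1\}$, given as a table, that reads all of one argument and a prescribed set of coordinates of the other. Its *width* is the number of values that those prescribed coordinates can take.

The next lemma is also proved in Appendix A.

**Lemma 4.2.** Let $F_1,\dots,F_r$ be factors of widths $L_1,\dots,L_r$, with $1\le r=o(\log|U|)$, and let $x\in\{0,1\}^V$. Suppose $\kappa\in(0,1]$ and the integer $\mu\ge1$ satisfy
$$\kappa^2\mu|U|\ge5000^r\,m\prod_tL_t.\tag{2}$$
Then, with high probability, the parities of all the sums
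$$Z(u)=\sum_{v\in V}x_v\prod_tF_t(u,v),\qquad u\in U,$$
can be computed from $\tilde O(4^r)$ instances of (1) with $\epsilon=1$. Each instance has $|U|$ queries, $\mu m$ keys, dimension $O(\sum_tL_t)$, a non-negative vector, and entries at most $\kappa$. If $\kappa=1$, all points have norm at most $\sqrt r$. The remaining work is near-linear in the total size of the instances.

*Proof of Theorem 1.3.* Take a hypergraph with $h=a+b$ parts, so that $u\in U$ and $v\in V$ together choose one vertex per part. Each factor below indicates that all triples among the vertices it reads are edges. Let $x_v$ be an independent random bit if $v$ is a hyperclique, and $0$ otherwise.

Suppose that every triple meeting $u$ is read by some factor. If there is no $h$-hyperclique, all $Z(u)$ vanish. If there is one, some $Z(u)$ is odd with probability at least $1/2$. Under Hypothesis 2.5, computing the parities thus requires time $|U|\,m\,N^{-o(1)}$.

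*Part 1.* Let $a=3b$. For each $j\le b$, take a factor that reads $u$ and $v_j$. For each $i\le a$, take a factor that reads $v$ and $u_i$. Every triple has at most one vertex on one of the two sides, so it is read by some factor.

There are $r=4b$ factors of width $N$, and $\prod_tL_t=|U|m$. Condition (2) holds with $\kappa=1$ and $\mu=5000^rm^2$.

Use all points as both keys and queries, extending the vector by zeros. The resulting matrices are symmetric, with $n=O(N^{3b})$ and $d=O(N)$. We may assume $c\ge1$ and $\delta\le1/3$. An algorithm with running time $d^cn^{4/3-\delta}$ would compute the parities in time $\tilde O(N^{4b+c-3b\delta})$. For $b>(c+1)/(3\delta)$ this contradicts the hypothesis.

*Part 2.* Take a projective plane of prime order $p$. It has $r=p^2+p+1$ points and $r$ lines, each line has $p+1$ points, and any two points share a line.

Let $b$ be a large multiple of $r$, and split the coordinates of $v$ equally among the points. For each line, take a factor that reads $u$ and the coordinates on that line. A triple meeting $u$ has at most two vertices in $v$, so it is read by some factor. Each width is $m^{(p+1)/r}$, and $\prod_tL_t=m^{p+1}$.

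Set $\mu=1$, $\kappa=1/(2m)$ and $a=(p+4)b+1$. Then $|U|=Nm^{p+4}$, so (2) holds for large $N$. With $n=2|U|$, the entries sum to at most $n/4$. Padding gives instances that satisfy (A).

An algorithm with running time $d^cn^{1+\delta}$, where $c\ge1$, would compute the parities in time
$$\tilde O\big(|U|\,N^\delta\,m^{\,c(p+1)/r+\delta(p+4)}\big).$$
For large $b$ this contradicts the hypothesis whenever
$$\frac{c(p+1)}{p^2+p+1}+\delta(p+4)<1.$$
For any $c$, this holds with a prime $p\ge2c$ and $\delta<1/(2p+8)$. For $c=1$ and $p=3$, it holds for every $\delta<9/91$, and $9/91>0.098$. ∎

## 5 Conclusion

For online algorithms, the sum $S$ of the entries determines the cost of Gaussian kernel matrix-vector multiplication. The total query time is $\min\{n^2,(nS/\epsilon)^{2/3}\}$, and this is optimal in the two senses of Theorem 1.2. Under the hyperclique hypothesis, even unrestricted algorithms cannot reach almost-linear time under (A).

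Three questions remain. Can total time $n^{4/3+o(1)}$ be reached under (A) when preprocessing is counted? What are the exact offline exponents? Finally, Theorem 1.3(2) uses a dimension that is a small power of $n$. Does a polynomial lower bound of this kind also hold in polylogarithmic dimension?

## A Appendix: Full Proofs

### Proof of Lemma 3.1

By scaling, assume $\|x\|_\infty=1$. Put $L=C\ln n$.

**Parameters.** Choose $\beta\in(0,1)$ with $\beta\ln(3eC/\beta)\le\delta/3$. Let $P$ be the Taylor polynomial of the exponential function of degree $\lfloor\beta\ln n\rfloor$. Then
$$\Gamma:=P(3L)\le\Big(\frac{3C}{\beta}\Big)^{\beta\ln n}\sum_{i\ge0}\frac{(\beta\ln n)^i}{i!}\le n^{\delta/3}.$$
For $\eta<\beta/e$ and $|r|\le\eta\ln n$, the Taylor remainder is at most $n^\eta(e\eta/\beta)^{\beta\ln n}$. Choose a constant $\eta\le\delta/3$ small enough that
$$|e^r-P(r)|\le n^{-2}\qquad\text{whenever }|r|\le\eta\ln n.\tag{3}$$

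**Sketching the query.** Let $\lambda=\lceil20C^2\eta^{-2}\ln n\rceil$, and draw independent standard Gaussian vectors $g_1,\dots,g_\lambda$. The table has one cell for each $\sigma\in\{\pm1\}^\lambda$, so it has polynomially many cells. The query $q$ reads the cell with $\sigma_i=\operatorname{sign}\langle g_i,q\rangle$. Define
$$z_\sigma=\frac{\sqrt{\pi/2}}{\lambda}\sum_i\sigma_ig_i,\qquad r_j=\langle q-z_\sigma,k_j\rangle .$$

The vector $\sigma_ig_i$ is distributed as $|\xi|q+g'$, where $\xi$ is a standard normal and $g'$ is an independent standard Gaussian in $q^\perp$. So $\langle\sigma_ig_i,k_j\rangle$ has mean $\sqrt{2/\pi}\,\langle q,k_j\rangle$ and is distributed as an $L$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
$$\Pr\big[|r_j|>\eta\ln n\big]\le2e^{-\eta^2\lambda/(\pi C^2)}\le2n^{-6}.$$

We can write $r_j=\langle\hat q,\hat k_j\rangle$, where
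$$\hat q=\sqrt{\tfrac{3L}{2}}\Big(q,\,-\frac{\sigma}{\sqrt\lambda}\Big),\qquad \hat k_j=\sqrt{\tfrac{2}{3L}}\Big(k_j,\ \sqrt{\tfrac{\pi}{2\lambda}}\,\big(\langle g_i,k_j\rangle\big)_{i\le\lambda}\Big).$$
Here $\|\hat q\|_2^2=3L$. A $\chi^2$ variable with $\lambda$ degrees of freedom exceeds $2\lambda$ with probability at most $(2/e)^{\lambda/2}\le n^{-6}$. Outside this event, $\|\hat k_j\|_2^2\le\frac23(1+\pi)L\le3L$.

Fix the $g_i$ so that $|r_j|\le\eta\ln n$ and $\|\hat k_j\|_2^2\le3L$ for all $j$. This excludes probability $O(n^{-5})$.

Let $\phi(u)=(u^{\otimes i}/\sqrt{i!})_{0\le i\le\deg P}$. Then $\langle\phi(u),\phi(u')\rangle=P(\langle u,u'\rangle)$. In particular, $\phi(\hat q)$ and all $\phi(\hat k_j)$ have norm at most $\sqrt\Gamma$.

**Building a cell.** For the cell $\sigma$, put
$$w_j=e^{\langle z_\sigma,k_j\rangle+b_j},\qquad W=\sum_jw_j,\qquad p_j=\min\{1,\,sw_j/W\}.$$
Let $J=\{j:p_j<1\}$, and set $I_j=1$ for $j\notin J$. For $j\in J$, obtain $I_j$ by applying Theorem 2.1 to the vectors
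$$v_j=\tfrac1{\sqrt2}\big(1,\ x_j\phi(\hat k_j)/\sqrt\Gamma\big).$$
These vectors have norm at most $1$ and do not depend on $q$. Their Gram matrix can be computed from $P$. Running the algorithm on an isometric copy of them in $\mathbb R^{|J|}$ therefore takes polynomial time.

For each $j$ with $I_j=1$, the cell stores $k_j$ and $c_j=x_je^{b_j}/p_j$. The estimate is $\sum_{j:I_j=1}c_je^{\langle q,k_j\rangle}$.

**Size and error.** Apply the subgaussian bound of Theorem 2.1 in the directions $(1,0)$ and $(0,\phi(\hat q))$. Both are independent of the coins used to choose the $I_j$. With probability $1-n^{-5}$,
$$\sum_jI_j\le s+O(\sqrt{\log n}),\qquad\Big|\sum_{j\in J}(I_j-p_j)x_jP(r_j)\Big|\le O(\Gamma\sqrt{\log n}).$$
The first bound gives the query time. The query reads the $g_i$ and one cell, hence $O(1)$ blocks.

We have $e^{\langle q,k_j\rangle+b_j}=w_je^{r_j}$, and $w_j/p_j=W/s$ on $J$. By the second bound and (3), the error is
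$$\frac Ws\Big|\sum_{j\in J}(I_j-p_j)x_je^{r_j}\Big|\le\frac Ws\Big(O(\Gamma\sqrt{\log n})+\frac1n\Big).$$
Finally, $W\le n^\eta\sum_je^{\langle q,k_j\rangle+b_j}$. Since $n^\eta\Gamma\le n^{2\delta/3}$, the lemma follows. ∎

### Proof of Lemma 4.1

Take $n$ even, and let $\kappa=\min\{1,S/(2nm)\}$. Consider independent $v_1,\dots,v_{n/2}\sim\mathcal D$.

For each $\ell=0,\dots,p$, form the instance with keys $\sqrt\ell\,u_j$ and queries $\sqrt\ell\,v_i$, scaled by $\kappa$. Its entries are
$$K^{(\ell)}_{ij}=\kappa\, e^{\ell(\langle v_i,u_j\rangle-1)}\le\kappa.$$
They sum to at most $S/4$, and $m\le n/2$, so the instance can be padded. The queries have a known norm, so the padding can be chosen before they arrive.

By the binomial theorem,
$$G(v_i)=\frac1\kappa\sum_{\ell=0}^p(-1)^{p-\ell}\binom p\ell e^{\ell}\,(K^{(\ell)}x)_i .$$
Run the boosted algorithm on all $p+1$ instances in parallel, and substitute its outputs into this identity. With probability $1-(p+1)/n$, every run has $\ell_2$ error at most $2\epsilon\sqrt m$.

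Since $m\le Q\le n$ and $Q^{3/2}\le S/(\epsilon\sqrt n)$,
$$\frac{\epsilon}{\kappa}\sqrt{\frac mn}=\max\Big\{\epsilon\sqrt{\frac mn},\ \frac{2\epsilon\sqrt n\,m^{3/2}}{S}\Big\}\le2\sqrt{\frac mQ}.$$
The root mean square error over the $n/2$ values $G(v_i)$ is thus at most $6(1+e)^p\sqrt{m/Q}=n^{o(1)}\sqrt{m/Q}$. The average time per index, summed over all copies, is $O((T+d)\,p\log n)$.

Choose $i\in[n/2]$ uniformly at random. By Markov's inequality, with probability $1-O(1/\log^2n)$, the error at $i$ is at most $\log n$ times the root mean square, and the time at $i$ is at most $\log^2n$ times the average.

To build the data structure, choose $i$, preprocess all copies, feed them $v_1,\dots,v_{i-1}$, and store their states. Given $v$, feed it to them as $v_i$, and stop if the time bound is exceeded. Step $i$ of an online algorithm does not depend on later queries. Its output and running time therefore have exactly the distribution analyzed above. ∎

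### Proof of Lemma 4.2

**Encoding the factors.** Suppose $F_t$ reads all of $u$ and part of $v$. Let $\alpha_t(u)$ be its table for $u$, a vector in $\{0,1\}^{L_t}$, divided by $\sqrt{L_t}$ and extended by one coordinate to unit length. Let $\beta_t(v)$ be the standard basis vector indexed by the relevant part of $v$. For the other kind of factor, exchange the two roles. In both cases we obtain unit vectors with
$$\langle\alpha_t(u),\beta_t(v)\rangle=F_t(u,v)/\sqrt{L_t}.$$

For $J\subseteq[r]$, take the queries $(\alpha_t(u))_{t\in J}$ and the keys $(\beta_t(v))_{t\in J}$, scaled by $\kappa$. The entries are
$$K^J_{uv}=\kappa\prod_{t\in J}e^{F_t(u,v)/\sqrt{L_t}-1}\le\kappa.$$
Since each $F_t$ is $0$ or $1$,
$$\frac1\kappa\sum_{J\subseteq[r]}(-1)^{r-|J|}e^{|J|}K^J_{uv}=\prod_t\big(e^{F_t(u,v)/\sqrt{L_t}}-1\big)=\gamma\prod_tF_t(u,v),\tag{4}$$
where $\gamma=\prod_t(e^{1/\sqrt{L_t}}-1)\ge\prod_tL_t^{-1/2}$.

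**Computing most rows.** Replace each key by $\mu$ copies of weight $x_v/\mu$. The product is unchanged, and the weight vector has norm at most $\sqrt{m/\mu}$.

Run the boosted algorithm for every $J$. Except with probability $2^r/|U|$, identity (4) gives an estimate of the vector $Z$ with $\ell_2$ error at most
$$E=\frac{2(1+e)^r}{\kappa\gamma}\sqrt{\frac m\mu}.$$
Round each coordinate to the nearest integer. At most $4E^2$ coordinates are then wrong. By (2) and $(1+e)^2<14$,
$$4E^2\le16\,(14/5000)^r\,|U|\le2^{-r}|U|/10.$$

**Computing every row.** For each $t$, draw an independent uniformly random table $R_t$ of the same shape as $F_t$. Put $F_t^0=R_t$ and $F_t^1=F_t\oplus R_t$. For $\sigma\in\{0,1\}^r$, let $Z^\sigma$ be the vector of sums defined by the factors $F_t^{\sigma_t}$. Expanding the product gives
$$Z(u)\equiv\sum_{\sigma\in\{0,1\}^r}Z^\sigma(u)\pmod 2.$$

Fix $\sigma$. The tables $F_t^{\sigma_t}$ are independent and uniform. Draw a uniform $\xi\in U$, and apply the preceding procedure to the shifted factors $(u,v)\mapsto F_t^{\sigma_t}(u+\xi,v)$.

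A shift only permutes the entries of each table. The shifted tables are therefore uniform and independent of $\xi$. For a fixed $u$, the value $Z^\sigma(u)$ appears in row $u-\xi$, which is uniform and independent of the procedure's input. Hence it is computed incorrectly with probability at most $2^{-r}/10+2^r/|U|$.

A union bound over $\sigma$ shows that each fixed parity $Z(u)\bmod2$ is wrong with probability at most $1/10+4^r/|U|\le1/5$. Repeat the whole process $O(\log|U|)$ times and take the majority in each row. With high probability, all parities are correct. The number of instances is $\tilde O(4^r)$. ∎
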